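# Dominating Manipulations from Polls: A Gibbard–Satterthwaite Theorem for Voters Who Know Only the Leader and the Possible Winners

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a deterministic voting rule can prevent strategic voting when voters see only a short summary of the election. A voter is told the *leader*, which wins if everyone including herself votes truthfully. She is also told the *possible winners*, which win for some vote of hers when the other votes stay fixed. She lies only if the lie is never worse, and sometimes better, than the truth on the profiles consistent with this summary.

We prove that every rule with at least three outcomes that is immune to such dominating manipulations has a partial dictator: a voter who always likes the winner at least as much as every member of a fixed set of three or more alternatives. Hence, with at least two voters and three outcomes, no anonymous rule is immune, and the only neutral immune rules are dictatorships. The theorem is tight, since every set of three or more alternatives occurs.

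We also consider a public poll that names the leader and all alternatives within $k\ge1$ votes of winning. No rule is immune under this poll if three of the $m$ alternatives can each win by a margin that survives any change of $(m-1)k$ votes.

## Introduction

The Gibbard–Satterthwaite theorem (Gibbard 1973; Satterthwaite 1975) says that under every non-dictatorial rule with at least three outcomes, some voter can sometimes gain by lying. It does not say that she can recognize the occasion. Conitzer, Walsh, and Xia (2011) proposed to exploit this gap. They describe a voter's knowledge by a set of profiles, and call a lie a *dominating manipulation* if, across this set, it never hurts her and sometimes helps. Their results suggest that withholding information can protect an election, and they raise the question of what has to be kept confidential. They argue that the current winner can often be disclosed safely, and they ask what happens when voters know the set of possible winners.

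Much of the subsequent work treats particular rules or families of rules (Reijngoud and Endriss 2012; Endriss et al. 2016; Veselova 2016). Arribillaga, Bonifacio, and Fernandez (2022) study voters who know only the truthful winner. They prove impossibility results for tops-only rules and for monotone Condorcet consistent rules, but find that other natural rules, such as veto with enough voters, are immune. Another line of work counts the individual votes that a manipulator must see (Hartman, Segal-Halevi, and Tao 2025; Yoshimura 2026).

The closest general impossibility theorems give the manipulator detailed information. Reijngoud and Endriss (2012) show that the Gibbard–Satterthwaite theorem persists if the poll lets her compute the winner for every vote she might cast, so that she faces no uncertainty about the result of a lie. Gori (2021) shows that, with three or more alternatives, no anonymous and Pareto optimal rule is immune if she knows the entire weighted majority graph. These results leave open that a well-designed rule is safe when voters learn only who is ahead and who can still win.

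We show that this hope fails unless one voter has dictatorial power over at least three alternatives. Our manipulator is told one alternative and one set of alternatives. This takes at most $m+\lceil\log_2m\rceil$ bits, whatever the size of the electorate. She is shown no votes or scores, and is not told which vote would elect which possible winner. We assume only that the rule is deterministic, accepts all strict rankings, and has at least three outcomes. Table 1 lists the results.

| What the manipulator is told | Immunity to dominating manipulation |
|---|---|
| Leader alone | Veto is immune if $n\ge m-1$ (known) |
| Possible winners alone | Some anonymous rule is immune (Proposition 1) |
| Leader and possible winners | Requires a partial dictator over at least three alternatives (Theorem 1), and this is tight (Theorem 2) |
| Leader and all alternatives within $k\ge1$ votes of winning | Impossible if three alternatives can each win by a margin that survives any change of $(m-1)k$ votes (Theorem 3) |

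*Table 1: Results for rules with $n\ge2$ voters, $m$ alternatives, and at least three outcomes.*

## Preliminaries

There are $n$ voters, including the manipulator, and a set $\mathcal C$ of $m$ alternatives. A *vote* is a linear order on $\mathcal C$, which we also read as a sequence from best to worst. We write $V|_S$ for the restriction of a vote $V$ to $S\subseteq\mathcal C$. A sequence *ends with* $\tau$ if $\tau$ is a suffix of it, possibly empty.

A *profile* $P=(P_1,\ldots,P_n)$ has one vote per voter, and $P_{-i}$ omits the vote of voter $i$. A *voting rule* $r$ maps each profile to one alternative. The alternatives in its range are its *outcomes*. We use the following notions.

- A rule is *anonymous* if permuting the voters never changes the winner. It is *neutral* if renaming the alternatives renames the winner accordingly.
- It is *Pareto optimal* if no alternative is ever ranked above the winner by all voters. It is *majority consistent* if an alternative ranked first by more than half of the voters always wins.
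- Voter $i$ *forces* $x$ if she has a vote $U$ with $r(U,P_{-i})=x$ for all $P_{-i}$.
- Voter $i$ is a *partial dictator over* $D\subseteq\mathcal C$ if $r(P)\succeq_{P_i}d$ for all $P$ and all $d\in D$. In particular, any member of $D$ wins whenever she ranks it first. She is a *dictator* if this holds with $D$ the set of all outcomes.

Fixing $P_{-i}$ gives a function $g(U)=r(U,P_{-i})$, which we call a *section* of voter $i$. Its range $\mathrm{PW}(P_{-i})$ is the set of *possible winners*. These are the possible winners, in the sense of Konczak and Lang (2005), of the partial profile in which only the vote of $i$ is missing. The same set is called the option set of $i$ by Barberà and Peleg (1990).

A rule is *strategy-proof* if, for every section $g$ with range $S$ and every vote $V$, the winner $g(V)$ is first in $V|_S$. We use the Gibbard–Satterthwaite theorem in the following form: *every strategy-proof rule with at least three outcomes has a dictator.*

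## Manipulation with Poll Information

A *poll* sends each voter $i$ a message $\pi_i(P)$ that depends on the truthful profile $P$. A voter with true preferences $V$ who receives the message $\sigma$ has the *information set*
$$E=\{P_{-i}:\pi_i(V,P_{-i})=\sigma\}.$$
The following definition is that of Conitzer, Walsh, and Xia (2011), applied to polls as by Reijngoud and Endriss (2012).

**Definition 1.** A vote $U$ *dominates* $V$ on $E$ if $r(U,P_{-i})\succeq_V r(V,P_{-i})$ for all $P_{-i}\in E$, with strict preference at least once. A rule is *immune* under a poll if no voter's truthful vote is dominated on her information set, whatever her preferences and message.

**Example 1.** We consider four polls.

- The *leader poll* reports $r(P)$.
- The *possible-winner poll* reports $\mathrm{PW}(P_{-i})$.
- The *combined poll* reports both. We write $E_i(V,w,S)$ for the information set when the leader is $w$ and the set of possible winners is $S$.
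- Let $N_t(P)$ be the set of winners of the profiles that differ from $P$ in at most $t$ votes. For $k\ge1$, the *$k$-poll* reports $r(P)$ and $N_k(P)$ to everyone.

As in Reijngoud and Endriss (2012), the leader is computed with the manipulator's truthful vote, as it would be in a straw poll. Conitzer, Walsh, and Xia compute their current winner without her vote. For an arbitrary rule, that message may carry no information, since its behavior on $n-1$ votes need not be related to its behavior on $n$ votes.

If $U$ dominates $V$ on $E$, then it also does so on some part of any partition of $E$. Our impossibility results therefore extend to every poll that reveals more than the one named.

## Manipulation with the Leader or the Possible Winners Alone

Neither half of the combined poll rules out anonymous rules.

**Proposition 1.** *Let $n\ge2$ and $m\ge3$.*

1. *If $n\ge m-1$, then veto (elect the alternative ranked last least often, breaking ties in a fixed order) is immune under the leader poll.*
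2. *Some anonymous rule with $m$ outcomes is immune under the possible-winner poll.*

**Proof.** Part 1 is contained in Theorem 2 of Arribillaga, Bonifacio, and Fernandez (2022), which sharpens a result of Reijngoud and Endriss (2012).

For part 2 we use a modular rule, a familiar device (see, for example, Yoshimura 2026). Identify $\mathcal C$ with the integers modulo $m$ and elect the sum of the first choices. All alternatives are always possible winners, so the poll says nothing. A lie that keeps the manipulator's first choice has no effect. Any other lie hurts her when the other first choices sum to $0$. ∎

## Manipulation with the Leader and the Possible Winners

Our main result concerns the two pieces of information together.

**Theorem 1.** *If a voting rule has at least three outcomes and is immune under the combined poll, then some voter is a partial dictator over a set of at least three alternatives.*

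Immunity is a property of whole information sets, and it need not survive when a vote is fixed. We first derive from it a property of individual sections, which is better suited to induction.

**Definition 2.** A rule is *regular* if every section $g$, with range $S$, satisfies the following conditions.

- **(R1)** Let $g(V)=w$, and let $\tau$ be the part of $V|_S$ strictly below $w$. If $U|_S$ ends with $\tau$, then $g(U)=w$.
- **(R2)** If $|S|\le3$, then $g(V)$ is first in $V|_S$ for every $V$.

Two special cases of (R1) will be used often.

- **(a)** If $U|_S=V|_S$, then $g(U)=g(V)$.
- **(b)** If $g(V)$ is last in $V|_S$ for some $V$, then $g$ is constant.

The idea behind (b), that a voter facing her worst outcome risks nothing by lying, appears in the treatment of tops-only rules by Arribillaga, Bonifacio, and Fernandez (2022).

**Lemma 1.** *Every rule that is immune under the combined poll is regular.*

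**Proof.** Fix a voter $i$ and a set $S$. We prove (R1) for all her sections with range $S$ simultaneously, by induction on the length of $\tau$.

Let $V,w,\tau,U$ be as in (R1), and let $h$ be the section at any member of $E_i(V,w,S)$. Suppose that $z=h(U)$ satisfies $z\prec_V w$. Then $z$ occurs in $\tau$, which is impossible if $\tau$ is empty. Otherwise, the part of $U|_S$ below $z$ is a proper suffix of $\tau$, and $V|_S$ ends with it. The induction hypothesis, with the roles of $U$ and $V$ exchanged, gives $h(V)=z$. This contradicts $h(V)=w$.

Thus $U$ is at least as good as $V$ throughout $E_i(V,w,S)$. By immunity it is never strictly better, so it yields $w$ throughout. This proves (R1).

For (R2), the case $|S|\le2$ follows from (b). Let $V|_S=(a,b,c)$. By (b) we have $g(V)\ne c$, so suppose that $g(V)=b$. Choose $U$ with $U|_S=(a,c,b)$, and let $h$ be the section at any member of $E_i(V,b,S)$.

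Since $a\in S$, some vote $W$ has $h(W)=a$. By (b), $W|_S$ does not end with $a$. It does not end with $c$ either, because (R1) applied to $V$ would then give $h(W)=b$. So the part of $W|_S$ below $a$ is $(b)$ or $(c,b)$. In both cases $U|_S$ ends with this part, and (R1) gives $h(U)=a$. Hence $U$ dominates $V$, a contradiction. ∎

Regularity is preserved when we remove a voter or a suitable alternative.

**Lemma 2.** *Let $r$ be regular and $n\ge2$.*

1. *Fixing one voter's vote gives a regular rule for the other voters.*
2. *Suppose that no voter forces $z$. Then $z\notin\mathrm{PW}(P_{-i})$ whenever all votes in $P_{-i}$ rank $z$ last. Restricting $r$ to the profiles in which all votes rank $z$ last gives a regular rule $r_z$ on $\mathcal C\setminus\{z\}$. Each section of $r_z$ has the same range as the section of $r$ from which it comes.*

**Proof.** In part 1, the sections of the new rule are sections of $r$.

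For part 2, suppose that $r(U,P_{-i})=z$ and that all votes in $P_{-i}$ rank $z$ last. Replace these votes by arbitrary ones, one at a time. At each step the voter concerned ranks the winner $z$ last, so by (b) the winner remains $z$. Then $i$ forces $z$, contrary to assumption.

So $z$ lies outside the range of each such section. By (a), voter $i$ can move $z$ to the bottom of her vote without changing the winner, so the ranges agree. Conditions (R1) and (R2) refer only to restrictions of votes to the range, and therefore carry over. ∎

The next lemma is the core of the proof.

**Lemma 3.** *In every regular rule with at least three outcomes, some voter forces at least three alternatives.*

**Proof.** Let $r$ be a counterexample with $n+m$ as small as possible. A sole voter forces every outcome, so $n\ge2$.

Some section has at least four possible winners. Otherwise (R2) would make $r$ strategy-proof, and the Gibbard–Satterthwaite theorem would give a dictator, who forces every outcome. In particular, $m\ge4$.

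Let $F$ be the set of alternatives forced by some voter, and let $Z=\mathcal C\setminus F$. Two different voters cannot force different alternatives. So if more than one voter forces something, then $|F|=1$. Since no voter forces three alternatives, $|F|\le2$ in every case. For $z\in Z$, let $R_z$ be the set of outcomes of $r_z$.

**Step 1: $|R_z|\le2$ for every $z\in Z$.** Suppose not. By minimality, some voter $i$ forces distinct alternatives $a_1,a_2,a_3$ in $r_z$. Let $V_1,V_2,V_3$ be the votes she uses, each ranking $z$ last. Let $f_t$ be the regular rule obtained from $r$ by fixing her vote to $V_t$.

Consider any voter of $f_t$. When all the others rank $z$ last, her only possible winner is $a_t$, by Lemma 2. So she cannot force three alternatives in $f_t$. By minimality, $f_t$ has at most two outcomes, one of which is $a_t$.

If $z$ is not an outcome of $f_t$, then by (a) we can move $z$ to the bottom of each vote in turn without changing the winner. In that case $f_t$ is constantly $a_t$. This cannot hold for all three values of $t$, since $i$ does not force three alternatives in $r$. We may therefore assume that the outcomes of $f_1$ are $a_1$ and $z$.

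Let all votes in $Q_{-i}$ rank $a_2$ first and $z$ second. Start from a profile at which $f_1$ elects $z$, and change it into $Q_{-i}$ one vote at a time. By (R2), $z$ keeps winning, so $f_1(Q_{-i})=z$. The same argument gives $f_2(Q_{-i})=a_2$. The section of $i$ at $Q_{-i}$ is thus not constant, yet it maps $V_1$ to the last alternative of $V_1$. This contradicts (b).

Together with Lemma 2, Step 1 gives the following.

> **(∗)** If $z\in Z$ and all votes in $P_{-i}$ rank $z$ last, then $\mathrm{PW}(P_{-i})\subseteq R_z$, where $|R_z|\le2$ and $z\notin R_z$.

**Step 2: $n=2$.** Suppose that $n\ge3$. Take a section with at least three possible winners, and fix one of the votes that define it, say that of voter $i$. The resulting rule has at least three outcomes. By minimality, some voter $j\ne i$ forces three alternatives in it. So $i$ and $j$ together can elect any of these three, whatever the others do.

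Now return to $r$, and fix the vote of a third voter to one that ranks some $z\in Z$ last. The three alternatives remain outcomes. By minimality again, some voter forces three alternatives in this new rule. She then has at least three possible winners when all other voters rank $z$ last, contradicting (∗).

**Step 3: the two-voter table.** View $r$ as a table. Its rows are the votes $V$ of voter 1, its columns are the votes $W$ of voter 2, and its entries are $r(V,W)$. Each column is a section of voter 1, and each row is a section of voter 2.

If $F$ were empty, then by (∗) every section would have at most two possible winners. So $F\ne\emptyset$, and after renaming the voters we may assume that voter 1 forces every member of $F$. Thus every column contains all of $F$ among its entries. If $|F|=2$, then voter 2 forces nothing.

Call a column *ordinary* if its vote ranks a member of $Z$ last. Let $X$ be the set of all entries of ordinary columns, so $F\subseteq X$. We claim that $|X|\le2$.

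If $|F|=2$, then (∗) gives $X=F$. Suppose instead that $F=\{s\}$, and that ordinary columns $W,W'$ contain distinct entries $x,x'$, respectively, both different from $s$. By (∗), their sets of entries are $\{s,x\}$ and $\{s,x'\}$. Choose $z\notin\{s,x,x'\}$ and a vote $V$ that ranks $x$ and $x'$ above $s$ and ranks $z$ last. By (R2), $r(V,W)=x$ and $r(V,W')=x'$. Applying (∗) to row $V$ gives $x,x'\in R_z$. Applying it to a column that ranks $z$ last gives $s\in R_z$. This contradicts $|R_z|\le2$ and proves the claim.

Let $Y=\mathcal C\setminus X$. Then $Y\subseteq Z$ and $|Y|\ge2$. Call a row or column *rich* if it has an entry in $Y$. Rich rows and columns exist because $r$ has at least three outcomes. No rich column is ordinary.

We claim that *every rich row and every rich column contains all of $Z$ among its entries.* Let $r(V,W)\in Y$ and $z\in Z$.

- Suppose that $z$ is not an entry of row $V$. By (a), moving $z$ to the bottom of $W$ preserves the winner. This gives an ordinary column with an entry in $Y$, which is impossible.
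- Suppose that $z$ is not an entry of column $W$. Moving $z$ to the bottom of $V$ then gives a rich row that ranks $z$ last. By the previous item, $z$ is an entry of this row, contradicting (∗).

**Step 4: the contradiction.** For a rich column $W$, let $y(W)$ be the member of $Y$ that the vote $W$ ranks lowest. Let $\tau(W)$ be the part of $W$ below $y(W)$. This sequence consists of members of $X$. Since $W$ is not ordinary, $\tau(W)$ is nonempty and ends with a member of $F$.

Choose a rich column $W$ for which $\tau(W)$ is shortest, and put $y=y(W)$. By Step 3, some row $V$ has $r(V,W)=y$. This row is rich, so it also has an entry $y'=r(V,W')\in Y\setminus\{y\}$. Let $S\supseteq Z$ be the set of entries of row $V$. We show that $W'|_S$ ends with $\tau(W)|_S$.

*Case $F=\{s\}$.* Each of $\tau(W)$ and $\tau(W')$ is either $(s)$ or, if $X=\{s,x\}$, the sequence $(x,s)$. Since $\tau(W)$ is no longer than $\tau(W')$, the vote $W'$ ends with $\tau(W)$. The assertion follows by restricting to $S$.

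*Case $|F|=2$.* Here $X=F$. Let $s'$ be the last alternative of $V$. If $s'$ were an entry of row $V$, then by (b) its column would be constant, and voter 2 would force $s'$. Hence $s'\notin S$. As $Z\subseteq S$, we can write $F=\{s,s'\}$, and $\tau(W)|_S$ is empty or equal to $(s)$.

Moreover, $W'|_S$ cannot end with some $z\in Z$. If it did, moving $z$ to the bottom of $W'$ would leave $W'|_S$ unchanged, and by (a) we would obtain an ordinary column with entry $y'$. So $W'|_S$ ends with $s$, and the assertion follows.

In both cases, (R1) applied to row $V$ gives $r(V,W')=y$. This contradicts $y'\ne y$. ∎

**Proof of Theorem 1.** By Lemmas 1 and 3, some voter $i$ forces every member of a set $D$ with $|D|\ge3$. Suppose that $r(P)\prec_{P_i}d$ for some profile $P$ and some $d\in D$. On her information set at $P$, her truthful vote always yields the leader $r(P)$, while a vote that forces $d$ always yields $d$. This is a dominating manipulation. Hence no such $P$ and $d$ exist. ∎

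**Corollary 1.** *Let $r$ have at least three outcomes, and consider the combined poll.*

1. *If $r$ is anonymous and $n\ge2$, or majority consistent and $n\ge3$, then $r$ is not immune.*
2. *If $r$ is neutral, or has exactly three outcomes, then $r$ is immune if and only if it has a dictator.*

**Proof.** Suppose that $r$ is immune, and take $i$ and $D$ from Theorem 1. Under anonymity, two voters could force different members of $D$. Under majority consistency with $n\ge3$, the other voters could overrule $i$. This proves part 1.

Under neutrality, $i$ forces every alternative, and the proof of Theorem 1 shows that she is a dictator. If there are exactly three outcomes, then $D$ consists of all of them. Conversely, a rule with a dictator is strategy-proof and hence immune. ∎

With four or more outcomes, the partial dictator need not be a dictator. In fact, Theorem 1 says all that can be said about the set $D$.

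**Theorem 2.** *Let $n\ge2$, and let $D\subseteq\mathcal C$ with $|D|\ge3$. There is a Pareto optimal rule that is immune under the combined poll and in which voter 1 is a partial dictator over $D$ and over no larger set.*

**Proof.** For a vote $V$, let $d(V)$ be its highest member of $D$, and let $M(V)=\{x:x\succeq_V d(V)\}$. The rule elects voter 2's favorite member of $M(P_1)$.

Anything that voter 1 prefers to the winner lies in $M(P_1)$, so the rule is Pareto optimal. Voter 1 is a partial dictator over $D$ by construction. She forces nothing outside $D$, because voter 2 can always choose $d(P_1)$. Voter 2 never gains by lying, and the remaining voters have no influence. It remains to consider lies by voter 1.

Against a vote $W$ of voter 2, her possible winners are exactly the alternatives that $W$ ranks at or above its lowest member of $D$. Call this set $S$. Let her true preferences be $V$, let the leader be $w$, and suppose that a vote $U$ elects some $x\succ_V w$. Then $x\in M(V)$, so $w\succ_W x$, and therefore $w\notin M(U)$. Put $e=d(U)$. Since $e\ne w$ and $w\succeq_V d(V)\succeq_V e$, we have $e\prec_V w$.

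As $|D|\ge3$, we can choose $f\in D\setminus\{w,e\}$. Let
$$W'=[\,w\succ e\succ S\setminus\{w,e,f\}\succ f\succ\mathcal C\setminus S\,],$$
with each set ordered arbitrarily. Since $D\subseteq S$, the possible winners against $W'$ are again $S$, and the leader is again $w$. So voter 1 cannot distinguish $W'$ from $W$. Against $W'$, however, $U$ elects $e$. Hence $U$ does not dominate $V$. ∎

## Manipulation with a Margin of Error

The combined poll tells each voter exactly which alternatives she can elect. A real poll is public, and says only which alternatives are close to winning. The $k$-poll models this, with $k$ as the margin of error.

Say that $x$ *can win $t$-securely* if $N_t(Q)=\{x\}$ for some profile $Q$.

**Theorem 3.** *Let $k\ge1$, and suppose that three alternatives can each win $(m-1)k$-securely under $r$. Then there are a profile $P$ and a voter $i$ such that $r(P)$ is her least preferred member of $N_k(P)$, and she can change the winner. In particular, $r$ is not immune under the $k$-poll.*

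**Proof.** The last assertion follows from the first. Every vote of $i$ elects a member of the announced set, so no lie can hurt her anywhere in her information set. A vote that changes the winner at $P$ therefore dominates her truthful vote.

Suppose that the first assertion fails, so that the following holds.

> **(H)** A voter who ranks $r(P)$ last among $N_k(P)$ cannot change the winner at $P$.

**Step 1: commonly rejected alternatives are far from winning.** Let $N_{(m-1)k}(Q)=\{x\}$, and let $z_1,\ldots,z_j$ be distinct alternatives other than $x$. Let $\mathcal D$ be the set of profiles in which each voter $i$ casts either $Q_i$ or a vote ending with $(z_j,\ldots,z_1)$. We show by induction on $l\le j$ that
$$z_l\notin N_{(m-l)k}(P)\qquad\text{for all }P\in\mathcal D.$$

Suppose that $z_l$ wins at a profile that agrees with a member of $\mathcal D$ outside a set $J$ of at most $(m-l)k$ voters. Change the votes outside $J$ to those of $Q$, one at a time. Every profile $R$ along the way agrees with a member of $\mathcal D$ outside $J$. Since $|J|+k\le(m-l+1)k$, the induction hypothesis excludes $z_1,\ldots,z_{l-1}$ from $N_k(R)$.

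A voter whose vote is about to change ranks only these alternatives below $z_l$. By (H), $z_l$ keeps winning. The final profile differs from $Q$ in at most $(m-1)k$ votes, contradicting the choice of $Q$.

**Step 2: reduction to three alternatives.** Let $T$ consist of the three alternatives in the hypothesis, and fix an order on $\mathcal C\setminus T$. Whenever $T=\{x,y,z\}$, write $xyz$ for the vote that starts with $x\succ y\succ z$ and continues in the fixed order. Let $\mathcal T$ be the set of profiles made of these six votes. For $P\in\mathcal T$, the following statements hold.

1. $N_{2k}(P)\subseteq T$.
2. If every vote ranks $z$ third, then $z\notin N_k(P)$. If every vote is $xyz$, then $N_k(P)=\{x\}$.
3. Let $t\in\{0,k\}$, and let $P'\in\mathcal T$ differ from $P$ only at voters who rank $x$ third in $P$. If $x\in N_t(P)$, then $x\in N_t(P')$.

Statements 1 and 2 follow from Step 1, applied to the common ending of the votes.

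For statement 3, take a profile with winner $x$ that agrees with $P$ outside a set $J$ of at most $t$ voters. Change the votes outside $J$ to those of $P'$, one at a time. Every profile $R$ along the way is within $k$ votes of $\mathcal T$, so $N_k(R)\subseteq T$ by statement 1. By (H), $x$ keeps winning, and the final profile is within $t$ votes of $P'$.

**Step 3: cyclic profiles.** Say that a set $A$ of voters *carries* $(x,y)$ if $x$ wins when $A$ votes $xyz$ and everyone else votes $yxz$. By statements 1 and 2, $A$ carries $(x,y)$ if and only if its complement does not carry $(y,x)$. By statement 2, the set of all voters carries every pair, and a set of at most one voter carries none.

Split the voters into sets $A_1,A_2,A_3$, possibly empty, that vote $xyz$, $yzx$, $zxy$, respectively. We claim that if $x$ wins, then $A_1$ carries $(x,z)$.

By statement 3 with $t=0$, $x$ still wins after $A_2$ switches to $zxy$. Now switch the members of $A_1$ to $xzy$, one at a time. At every profile $R$ in this process, each vote is $xyz$ or ranks $y$ third. If $y$ belonged to $N_k(R)$, statement 3 would put $y$ within $k$ votes of winning when everyone votes $xyz$, contradicting statement 2. Thus $N_k(R)\subseteq\{x,z\}$.

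If some switch changed the winner from $x$ to $z$, then at the new profile the voter who switched would rank the winner last in the announced set. She could also change the winner by switching back, contradicting (H). So $x$ wins at the end, which proves the claim.

By cyclic symmetry, if $y$ wins then $A_2$ carries $(y,x)$, and if $z$ wins then $A_3$ carries $(z,y)$.

**Step 4: a smallest coalition.** We finish with the contraction argument familiar from the proof of Arrow's (1963) theorem. Let $A$ be a smallest set that carries some pair, and name this pair $(z,x)$. Choose $j\in A$. Let $A_1$ be the complement of $A$, let $A_2=\{j\}$, and let $A_3=A\setminus\{j\}$.

The set $A_1$ does not carry $(x,z)$, because its complement carries $(z,x)$. The singleton $A_2$ carries no pair, and neither does $A_3$, by minimality. By Step 3, none of $x,y,z$ wins at the corresponding cyclic profile. This contradicts statement 1. ∎

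For common rules and fixed $m$, the margin of error can be a constant fraction of the electorate.

**Corollary 2.** *Let $m\ge3$ and $k\ge1$. Under the $k$-poll, no majority consistent rule is immune if $n>2(m-1)k$. No positional scoring rule with scores $s_1\ge\cdots\ge s_m$ and $s_1>s_m$ is immune if $n\ge2m^2k$, however ties are broken.*

**Proof.** We show that every alternative $x$ can win $(m-1)k$-securely. Let all voters rank $x$ first. In the first case, $x$ keeps a majority after any $(m-1)k$ changes.

In the second case, rotate the other alternatives cyclically within blocks of $m-1$ votes. Each complete block adds at least $s_1-s_m$ to the lead of $x$ over every rival, and there are more than $2(m-1)k$ complete blocks. Changing one vote reduces a lead by at most $2(s_1-s_m)$. ∎

Unlike Theorem 1, Theorem 3 needs more than three outcomes as its hypothesis, even for anonymous rules.

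**Proposition 2.** *For all $n\ge2$, $m\ge3$, and $k\ge1$, some anonymous rule with $m$ outcomes is immune under the $k$-poll.*

**Proof.** Fix a default alternative $s$. A vote *accepts* $x\ne s$ if it ranks $x$ above $s$, and *rejects* it otherwise. Elect the first alternative, in a fixed order, that all voters accept, and elect $s$ if there is none. Then $N_k(P)$ consists of $s$ and the alternatives rejected by at most $k$ voters.

Suppose that a voter with preferences $V$ improves the winner from $w$ to $x$ by voting $U$. Since $x\succ_V w\succeq_V s$, all truthful votes accept $x$. Hence $w\ne s$, $w$ precedes $x$ in the fixed order, and $U$ rejects $w$.

Modify another voter's vote so that it also rejects every unanimously accepted alternative other than $w$. The message of the poll does not change. Now $U$ elects either $s$ or an alternative that $V$ rejects, and both are worse than $w$. So $U$ does not dominate $V$. ∎

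## Future Work

Theorems 1 and 2 determine which sets the partial dictator of an immune rule can control, but they do not list all immune rules with four or more outcomes. We also do not know whether the factor $m-1$ in Theorem 3 can be reduced. The rule in Proposition 1(2) is artificial, and it would be useful to know whether a rule in practical use, such as single transferable vote, is immune when only the possible winners are disclosed. Finally, our impossibility theorems establish that dominating manipulations exist. How often they arise under these polls, and how hard they are to compute, remain to be studied.
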